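# Two Multipliers Can Act Like T Parameters: Lower Bounds for Tuning Timely Classification Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timely classifier watches up to $T$ measurements and balances sensitivity, specificity and monitoring cost. Qiu, Zheng and Zhao (2026) index the optimal rules by two Lagrange multipliers and tune them on data. We ask whether their population guarantee extends to finite samples at a rate free of $T$. We study exact optimal rules for linear cost and for working models whose observations are independent given the class. This two-parameter family always has VC dimension below $8T$, and at most one when the cost multiplier is fixed. We construct an i.i.d. model in which the dimension is at least $T-1$. We then prove three worst-case limits on tuning with $n$ samples. The largest overstatement of sensitivity across multipliers has order $\min(1,\sqrt{T/n})$, even under a correct, time-varying model. For a suitable i.i.d. working model, arbitrary data distributions and fixed targets with sensitivity at least $1/2$, the minimax regret has the same order. Finally, with time-varying eight-valued observations, it is NP-hard to tell whether the best multipliers reach 99% validation accuracy or at most 51%.

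**Keywords:** Neyman–Pearson classifier; sequential probability ratio test; VC dimension; minimax lower bound.

## 1. Introduction

A clinician monitoring a patient must decide after each measurement whether to raise an alarm, dismiss the concern or wait. A rule for this task is useful only if its stated operating characteristics hold for new patients. When all measurements arrive at once, this is well understood. A Neyman–Pearson classifier thresholds a score, and an order statistic calibrates the threshold whether or not the score comes from a correct model (Tong, Feng and Li, 2018).

Qiu, Zheng and Zhao (2026) carry the Neyman–Pearson formulation over to sequential monitoring. Their optimal rules come from a value recursion with a cost multiplier $a$ and a sensitivity multiplier $b$. Their algorithm adjusts $(a,b)$ until the empirical cost and sensitivity are near their targets. FIRMBOUND (Ebihara et al., 2025) uses a related recursion on the posterior probability. For independent observations, both lead to the classical finite-horizon Bayes tests (Arrow, Blackwell and Girshick, 1949). Since only two numbers are tuned, one might expect a finite-sample guarantee that hardly depends on the horizon $T$.

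Work in other areas suggests caution. Algorithms with few parameters can be statistically or computationally hard to tune (Gupta and Roughgarden, 2017; Sharma, 2026). Monotone minimum cuts are nested with one parameter but can be exponentially numerous with two (Allman, Lo and McCormick, 2022). Closest to our argument, Tian and Royset (2025) show that subdifferentials of random convex functions of two variables can violate the uniform law of large numbers. These results do not settle the question for sequential tests, whose boundaries cannot be designed separately. In the i.i.d. case, one likelihood ratio distribution generates them all.

We show that the two multipliers can nevertheless move the boundary up or down at $T-1$ times in every possible combination. In the worst case, the optimal rules therefore have the same order of VC dimension as rules whose $2T-1$ thresholds are all free. This determines the worst-case statistical price of tuning up to constants.

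Section 2 describes the family and its dimension. Section 3 treats tuning from data, and Section 4 discusses the scope of the results. All proofs are in the Supplement.

## 2. The Family of Optimal Sequential Rules

### 2.1. Working models and the value recursion

A *working model* specifies a prevalence $p_1=1-p_0\in(0,1)$ and, for each class $y\in\{0,1\}$, a law $P_y$ under which $X_1,\dots,X_T$ are independent. Let $\Lambda_t$ be the likelihood ratio of $X_t$. We assume it is finite, so that $E_0\Lambda_t=1$. The posterior odds are $L_t=(p_1/p_0)\Lambda_1\cdots\Lambda_t$.

A rule has a stopping time $\tau\le T$ and a label $\varphi\in\{0,1\}$. Write sens, fpr and cost for its sensitivity, false positive rate and $EC_\tau$. We take $T\ge2$ and $C_t=(t-1)/(T-1)$, as in the experiments of Qiu, Zheng and Zhao.

For $a,b>0$, let $\varphi_{a,b}$ be the minimizer of $\mathrm{fpr}+a\,\mathrm{cost}-b\,\mathrm{sens}$ given by their Proposition 2.1. It is Pareto optimal under the working model. Put
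$$\theta=\frac{p_1}{bp_0},\qquad c=\frac{ap_1}{b(T-1)}.$$
The map $(a,b)\mapsto(\theta,c)$ is a bijection of the open quadrant that preserves lines. Their value process $S_t$ satisfies $S_t+aC_t=(b/p_1)U_t(L_t)/(1+L_t)$, where $U_T(L)=(L-\theta)^+$ and
$$U_t(L)=\max\{(L-\theta)^+,H_t(L)\},\qquad H_t(L)=E_0U_{t+1}(L\Lambda_{t+1})-c(1+L).\tag{2.1}$$
At $t<T$ the rule continues if and only if $H_t(L_t)\ge(L_t-\theta)^+$. On stopping, it is positive if and only if $L_\tau>\theta$.

Let $\Phi=\{\varphi_{a,b}:a,b>0\}$. Its VC dimension is the largest number of trajectories that it *shatters*, that is, labels in all possible ways. The symbols $\lesssim$ and $\gtrsim$ hide absolute positive constants.

### 2.2. One multiplier versus two

**Proposition 2.1.** *The following hold for every working model.*

1. *For fixed $a$, every label is nondecreasing in $b$, so these rules have VC dimension at most one.*
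2. *The rules with $(a,b)$ on any fixed line have VC dimension $O(\log T)$.*
3. *$\Phi$ has VC dimension less than $8T$. So does the class of events $\{\tau_{a,b}>t\}$, for each $t$.*

Part 2 covers the usual trade-off between accuracy and earliness, which fixes $b$. Part 3 uses only that each rule has two thresholds per time, and ignores that two parameters determine them all. Our main result is that its order cannot be improved.

**Theorem 2.1.** *For every $T\ge2$:*

1. *there is a working model with i.i.d. observations on a finite alphabet, whose size depends on $T$, for which $\Phi$ has VC dimension at least $T-1$;*
2. *there is a working model with time-varying observations, each taking at most eight values, for which $\Phi$ has VC dimension at least $T$.*

Part 1 also holds for a model with continuous densities and a continuous likelihood ratio bounded away from zero and infinity. Such a model meets the regularity conditions of Qiu, Zheng and Zhao.

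The deadline is essential in part 1. Without it, the optimal i.i.d. tests have constant boundaries (Wald and Wolfowitz, 1948). Two constant boundaries and a terminal threshold give at most $(nT+1)^3$ labelings of $n$ trajectories of length $T$. Their VC dimension is therefore $O(\log T)$.

## 3. Tuning the Multipliers from Data

Throughout this section the working model is given and (2.1) is solved exactly. The lower bounds thus do not come from errors in fitting a value function.

### 3.1. Empirical sensitivity

Let $\mathrm{sens}_n$ be the fraction labelled positive among $n$ independent cases.

**Theorem 3.1.**

1. *For every working model and every distribution of the cases, $E\sup_\Phi|\mathrm{sens}_n-\mathrm{sens}|\lesssim\sqrt{T/n}$. If $a$ is fixed, the bound improves to $n^{-1/2}$.*
2. *For every $T\ge2$ there is a time-varying working model such that, when the cases are drawn from that model itself,*
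$$E\sup_\Phi(\mathrm{sens}_n-\mathrm{sens})\gtrsim\min(1,\sqrt{T/n})\quad\text{for all }n\ge1.$$

In part 2, every rule in $\Phi$ is truly Pareto optimal. Even so, of order $T$ cases are needed before empirical sensitivity is reliable at all multipliers simultaneously.

### 3.2. Meeting the targets

Fix a sensitivity target $\beta\in[1/2,1)$ and a cost target $\gamma\in(0,1)$. The data are $n$ independent labelled trajectories from a law $P$, which need not be the working model. Call $P$ *admissible* if $P(Y=1)=1/2$ and some rule in $\Phi$ meets both targets under $P$. Let $\mathrm{fpr}^*$ be the infimum of fpr over those rules. The regret of a rule is
$$R_P=\max\{\mathrm{fpr}-\mathrm{fpr}^*,\ \beta-\mathrm{sens},\ \mathrm{cost}-\gamma\}.$$

**Theorem 3.2.**

1. *For every working model, some procedure selects multipliers with $R_P\lesssim\sqrt{T/n}$ with probability at least $0.9$, for every admissible $P$.*
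2. *Suppose $\gamma(T-1)\ge3$, and take the i.i.d. working model of Theorem 2.1. For every $n$ and every procedure, even one that may return rules outside $\Phi$, there is an admissible $P$ such that, with probability at least $1/7$,*
$$R_P\gtrsim(1-\beta)\min\bigl(1,\sqrt{\gamma T/n}\bigr).$$

For fixed targets and small $\varepsilon$, a distribution-free guarantee of regret $\varepsilon$ thus takes $\Theta(T/\varepsilon^2)$ trajectories in the worst case.

### 3.3. Computation

The population dual problem is concave in $(a,b)$. Selecting multipliers by their performance on a validation sample is a different problem, and it can be intractable.

**Theorem 3.3.** *Fix $\varepsilon\in(0,1/4)$. The input is a labelled sample and a time-varying working model with rational probabilities and at most eight values per observation. It is NP-hard to distinguish these two cases:*

- *some $\varphi_{a,b}$ has sample accuracy at least $1-\varepsilon$;*
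- *every $\varphi_{a,b}$ has sample accuracy at most $1/2+\varepsilon$.*

## 4. Discussion

The number of multipliers does not measure the difficulty of tuning a timely classifier. Freeing the cost multiplier raises the worst-case VC dimension from one to order $T$, already for i.i.d. observations.

The results suggest a safeguard. Fix $a$ using one part of the data and choose $b$ on another. Theorem 3.1 then certifies sensitivity at rate $n^{-1/2}$ for every horizon. By Theorem 3.2, no such device can also guarantee the cost target and the best specificity in $\Phi$ at a horizon-free rate under all distributions.

The examples are worst cases, and they use multipliers that differ on very fine scales. A prespecified grid limits overfitting, although it may miss the best rule. We do not show that the iteration of Qiu, Zheng and Zhao reaches the overfitting multipliers of Theorem 3.1. We leave open the dimension for Gaussian models and for i.i.d. models on a fixed alphabet.

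## Supplement: Proofs

### S1. Proof of Proposition 2.1

By induction in (2.1), $U_t$ is convex in $L$, is convex and nonincreasing in $(\theta,c)$, and satisfies $(L-\theta)^+\le U_t(L)\le L$. Its slope in $L$ therefore lies in $[0,1]$.

Since $H_t$ is convex and $H_t(0)<0$, the negative region $\{L\le\theta,\ H_t<0\}$ is an initial interval. Since $H_t(L)-L$ is decreasing, the positive region $\{L>\theta,\ H_t<L-\theta\}$ is a final interval.

*Part 1.* Raising $b$ lowers $\theta$ and $c$ with $c/\theta$ fixed. This raises $H_t$, so the negative regions shrink. The function $J_t=(U_t-L)/\theta$ satisfies
$$J_t(L)=\max\{-L/\theta,\ -1,\ E_0J_{t+1}(L\Lambda_{t+1})-(c/\theta)(1+L)\},$$
with the last term absent at $T$. Hence $J_t$ and $(H_t-L)/\theta$ do not increase, and the positive regions grow. A positive trajectory therefore stays positive.

*Part 2.* For each $(t,L)$, the parameters that stop negatively form a convex set, as do those that stop positively. So $n$ trajectories cut a line into at most $4nT+1$ pieces with constant labels. Shattering requires $2^n\le4nT+1$.

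*Part 3.* A rule processes $n$ trajectories in $D=2T-1$ stages. At each $t<T$ it removes the survivors with the lowest odds, and then those with the highest. At $T$ it removes the negatives. The numbers removed determine all labels and stopping times, so there are at most $\binom{n+D}{D}$ outcomes. For $n=4D$ this is at most $(5e)^D<2^n$. ∎

### S2. A perturbation lemma

For a nonnegative variable $V$ with mean one, call $F(v)=E(V-v)^+$ its *transform*. The law of $V$ is the second derivative of $F$. A convex function that agrees with a transform outside a compact subset of $(0,\infty)$ is again a transform.

The next lemma stores every sign pattern in small ripples of a convex function, an idea also used by Tian and Royset (2025).

**Lemma S1.** *Let $\theta_0,x_j,k_j>0$ for $j\le d$. Suppose the points $v_j=\theta_0/x_j$ are distinct, and the transform $F$ is $C^2$ with $F''>0$ near each of them. Let $\ell_j$ be its tangent at $v_j$. For small $\epsilon>0$ there are a transform $F_\epsilon$ and, for every $e\in\{\pm1\}^d$, numbers $\theta_e,y_e$ with*
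$$e_j\bigl[k_j(F_\epsilon-\ell_j)(\theta_e/x_j)-y_e\bigr]>0\quad\text{for all }j.$$
*As $\epsilon\to0$, we have $(\theta_e,y_e)\to(\theta_0,0)$ and $F_\epsilon\to F$ uniformly. Moreover, $F_\epsilon=F$ outside shrinking neighborhoods of the $v_j$.*

*Proof.* Put $N=2^d$, and assign the points $1/N,\dots,1$ bijectively to the patterns, writing $s_e$ for the point of $e$. Let $W_j$ interpolate the values
$$W_j(s_e)=1+s_e^2+e_j/(2N^2)$$
linearly, and extend it linearly at both ends. Its second differences are nonnegative, so it is convex. Set
$$\psi_j(v)=\ell_j(v)+k_j^{-1}\epsilon^{3/2}W_j\bigl((x_jv-\theta_0)/\epsilon\bigr),\qquad F_\epsilon=\max(F,\psi_1,\dots,\psi_d).$$

We have $\psi_j-\ell_j=O(\epsilon^{3/2}+\epsilon^{1/2}|v-v_j|)$. Outside any neighborhood of $v_j$, the difference $F-\ell_j$ is at least a positive multiple of $|v-v_j|$. Thus $\psi_j<F$ outside a shrinking neighborhood of $v_j$. It follows that $F_\epsilon$ is a transform with the stated convergence.

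Take $\theta_e=\theta_0+\epsilon s_e$ and $y_e=\epsilon^{3/2}(1+s_e^2)$. At $v=\theta_e/x_j$ we have $F-\ell_j=O(\epsilon^2)$ and $\psi_j-\ell_j\ge\epsilon^{3/2}/(2k_j)$. So $F_\epsilon=\psi_j$ there, and the bracket equals $e_j\epsilon^{3/2}/(2N^2)$. ∎

Each pair $(t,L)$ has an indifference curve $\{H_t(L)=0\}$ in the parameter plane. To use the lemma, we need many such curves to be tangent at one point.

### S3. Proof of Theorem 2.1, part 1

**Step 1: a solvable model.** Let $p_1=1/2$, $K=10^4$ and $B=1/K$. Let $V\in[1/2,4]$ have mean one and transform $F$. Under $P_0$, let
$$\Lambda=\begin{cases}1&\text{with probability }p,\\ KV&\text{with probability }(1-p)B,\\ 0&\text{otherwise.}\end{cases}$$
Then $E_0\Lambda=1$. Write $\theta=K\vartheta$ and $c=(1-p)\kappa$, with $\vartheta\in[1.9,2.1]$ and $\kappa\in[0.009,0.011]$. Put $g(L)=L-\vartheta-\kappa(1+L)$. We solve (2.1) by backward induction on three ranges of odds.

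For $L\ge10^7$, we get $H_t=p(L-\theta)+(1-p)g(L)<L-\theta$. The rule stops positively.

For $L\in[4500,44000]$, a factor $KV$ leads into the first range, so $H_t=pU_{t+1}+(1-p)g$. Here $g(L)>(L-\theta)^+$. The rule strictly prefers to continue, and
$$U_t(L)=(1-p^{T-t})g(L)+p^{T-t}(L-\theta)^+.$$

For $L\in[0.9,1.1]$, a factor $KV$ leads into the second range. With $\sigma_t=1-p^{T-t-1}$, this gives
$$H_t(L)=pU_{t+1}(L)+(1-p)G(\sigma_t,L),\tag{S1}$$
where
$$G(\sigma,L)=\sigma(L-B\vartheta)+(1-\sigma)LF(\vartheta/L)-\kappa D(\sigma,L),\qquad D(\sigma,L)=1+L+\sigma(B+L).$$
Since $F(\vartheta/L)\le F(1/2)=1/2$, the function $G$ is strictly increasing in $\sigma$.

**Step 2: making the curves tangent.** We choose $F$ and a function $x(\sigma)$ so that, at $(\vartheta,\kappa)=(2,0.01)$ and $L=x(\sigma)$,
$$G=0,\qquad\partial_\vartheta G=-0.01D.\tag{S2}$$
These conditions say that $F(2/x)=A(\sigma,x)$ and $F'(2/x)=-M(\sigma,x)$, where
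$$A=\frac{0.01D-\sigma(x-2B)}{(1-\sigma)x},\qquad M=\frac{0.01D-\sigma B}{1-\sigma}.$$
By the chain rule, they are compatible if
$$x'(\sigma)=\frac{\partial_\sigma A}{2M/x^2-\partial_xA},\qquad x(0)=1.$$

At $(\sigma,x)=(0,1)$ we have $A=M=0.02$, $\partial_xA=-0.01$ and $\partial_\sigma A=-0.97+2.01B$. The equation therefore has a smooth solution on some interval $[-\bar\sigma,\bar\sigma]$, with $x'(0)<-19$. Along this solution,
$$\frac{dM}{d\sigma}(0)=0.01\{x'(0)+1+B\}-B+0.02<0.$$
Shrink $\bar\sigma$ so that both derivatives stay negative and $x\in[0.9,1.1]$. Then $F(2/x(\sigma))=A(\sigma,x(\sigma))$ defines a smooth arc near $v=2$, with $F'=-M$ and $F''>0$.

Extend $F$ as the maximum of $1-v$, $0$ and all tangents to the arc. The tangent at $2$ is $0.02(3-v)$. So, for small $\bar\sigma$, the extension agrees with the arc, equals $1-v$ for $v\le1/2$, and vanishes for $v\ge4$. It is thus the transform of a mean-one law on $[1/2,4]$.

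Choose $p\in(0,1)$ with $1-p^T<\bar\sigma$. The numbers $x_t=x(\sigma_t)$, $t<T$, are distinct.

**Step 3: realizing all signs.** Put $D_t=D(\sigma_t,x_t)$. Apply Lemma S1 with $\theta_0=2$ and $k_t=(1-\sigma_t)x_t/D_t$, and call the resulting pairs $(\vartheta_e,y_e)$. Replace $F$ by $F_\epsilon$, and set $\kappa_e=0.01-0.01(\vartheta_e-2)+y_e$. By (S2), at $(\vartheta_e,\kappa_e)$,
$$G(\sigma_t,x_t)=D_t\bigl[k_t(F_\epsilon-\ell_t)(\vartheta_e/x_t)-y_e\bigr],$$
which has sign $e_t$.

For small $\epsilon$, strict monotonicity in $\sigma$ and continuity give $G(\sigma_s,x_t)>0$ for $s<t$ and $G(\sigma_s,x_t)<0$ for $t<s<T$. By (S1), the rule continues at odds $x_t$ before time $t$, and $U_{t+1}(x_t)=0$. Hence $H_t(x_t)$ has sign $e_t$.

Let trajectory $t$ have likelihood ratio $x_t$ at time 1, ratio $1$ at times $2,\dots,t$, and ratio $3K$ afterwards. If $e_t=-1$, it stops negatively at $t$. If $e_t=1$, it stops positively at $\min(t+2,T)$, since $3Kx_t>\theta$. These $T-1$ trajectories are shattered. For later use, the trajectory $x^+$ with all ratios equal to $3K$ stops positively at time 2 under each of these rules.

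**Step 4: the alphabet.** Suppose a mean-one variable $\Lambda'\ge0$ can be coupled to $\Lambda$ with $E|\Lambda-\Lambda'|\le\Delta$. Since $U_t$ is 1-Lipschitz, induction shows that replacing $\Lambda$ by $\Lambda'$ changes $H_t(L)$ by at most $(T-t)L\Delta$. Step 3 uses finitely many strict comparisons, so they all persist for small $\Delta$.

Choose $\Lambda'$ with finite support in $(0,\infty)$ containing $1$, $3K$ and every $x_t$. Let the observation be $\Lambda'$ itself, with $P_1(\xi)=\xi P_0(\xi)$. All our trajectories now have positive probability.

For the continuous version, take $X$ standard normal under $P_0$. Approximate the quantile representation of $\Lambda$ by a continuous mean-one function $\Lambda'(X)$ that is bounded away from zero and infinity and attains the required values. ∎

### S4. Proof of Theorem 2.1, part 2

Eight letters cannot store all the ripples directly. We generate them by repeated folding, adapting the tent-map idea used for neural networks by Telgarsky (2016).

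Put $\rho_t=100^{-t}$ and $\delta=\rho_T/C_*$, where $C_*$ is a large absolute integer. Let $h=\delta^3$ and $\lambda=h^{-T}$. In this section, all $O(\cdot)$ constants are absolute and independent of $C_*$.

**Step 1: a folding recursion.** Let $z=1-\delta-\delta\theta-2c$. We work on the parallelogram $\Omega=\{|\theta-2|\le\delta,\ |z|\le\delta\}$, where $c=1/2+O(\delta)$. Define functions on $\Omega$ by $u_T=(2-\theta)/\delta$, $v_T=z/\delta$ and
$$u_t=\lambda v_{t+1}+10u_{t+1}^+-3,\qquad v_t=\lambda v_{t+1}+5u_{t+1}.$$

For every $e\in\{\pm1\}^T$, some point of $\Omega$ has $e_tu_t\ge1/5$ for all $t$. To find it, start from $(u_1,v_1)=(e_1,0)$ and invert the recursion:
$$u_{t+1}=e_{t+1}(u_t-v_t+3)/5,\qquad v_{t+1}=(v_t-5u_{t+1})/\lambda.$$
These pairs stay in $[-1,1]^2$ and have $|u_t|\ge1/5$. The last pair determines the point.

Put $\omega_t=\delta\lambda^{t-T}$, $\bar u_t=\omega_tu_t$ and $\bar v_t=\omega_tv_t$. Then
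$$\bar u_t=\bar v_{t+1}+10h^T\bar u_{t+1}^+-3\omega_t,\qquad\bar v_t=\bar v_{t+1}+5h^T\bar u_{t+1}.\tag{S3}$$
Induction gives $|\bar u_t|\le2\delta$ on $\Omega$. It also gives, for $t<T$,
$$|\bar u_t-z|,\ |\bar v_t-z|\le(10T+23)\delta h^T\le h.$$

**Step 2: the letters.** For $i\in\{0,1,2\}$, *state $i$* means odds $r_{t,i}=1+i\rho_t$ at time $t<T$, and odds $r_{T,i}=2(1+i\rho_T)$ at time $T$. The prior odds are $1+\rho_1$, and $X_1$ leads to each state with $P_0$-probability $1/3$.

The observation $X_{t+1}$ has six *rare* letters. Letter $i\to j$ has likelihood ratio $r_{t+1,j}/r_{t,i}$ and the following probability.

| Letter | $P_0$-probability |
|---|---|
| $0\to0$ | $10s_th^T/s_{t+1}$ |
| $0\to2$ | $s_th^{t+1}$ |
| $1\to0$ | $10h^{T-t}/s_{t+1}$ |
| $1\to2$ | $h$ |
| $2\to1$ | $5h^{T+1}$ |
| $2\to2$ | $h$ |

A *high* letter has probability $q_t$ under $P_0$ and $\pi_t$ under $P_1$. A *low* letter takes the remaining mass under each law. We set $s_T=1$ and will choose the other constants to satisfy
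$$s_t\in[1/2,2],\qquad|q_t-\delta|\le\delta/4,\qquad|\pi_t-1+\delta|\le\delta/4.\tag{S4}$$

Since $H_t(L)\le L-c(1+L)$, odds below $1/2$ stop negatively and odds above $5$ stop positively. From $L\in[0.9,1.1]$, the high and low letters therefore end the test. Under (S4),
$$H_t(L)=\pi_tL-q_t\theta-c(1+L)+\sum_{\xi\text{ rare}}P_0(\xi)U_{t+1}(L\Lambda(\xi))=\frac{L-1}{2}+O(\delta).\tag{S5}$$
In particular, states 1 and 2 continue before $T$ and are positive at $T$.

**Step 3: letters received in the wrong state.** Let $Z_t=[1+10\rho_t,\,1.1-\rho_t]$ and $N_t=[0.9,\,1-10\rho_t]$, with both intervals multiplied by 2 when $t=T$. By (S5), the rule stops negatively on $N_t$. On $Z_t$ it continues before $T$ and is positive at $T$.

Apart from the factor 2 at the last step, rare ratios lie in $[(1+2\rho_t)^{-1},1+2\rho_{t+1}]$. They therefore map $Z_t$ into $Z_{t+1}$. Consequently, on $Z_t$ the value $U_t$ is a linear combination of $L,\theta,c,cL$. Its four coefficients obey a linear recursion given by (S5).

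A letter $i\to j$ received in state $i'\ne i$ leads into $Z_{t+1}$ if $i'>i$, and into $N_{t+1}$ if $i'<i$. In both cases, its contribution to (S5) is affine in $(\theta,c)$.

**Step 4: matching the recursion.** Write $\equiv$ for equality on $\Omega$ up to an affine function of $(\theta,c)$. We arrange that
$$U_t(r_{t,0})=s_t\bar u_t^+,\qquad U_t(r_{t,1})\equiv h^{-t}\bar u_t,\qquad U_t(r_{t,2})\equiv h^{-t}\bar v_t.\tag{S6}$$
This holds at $T$, where $\bar u_T=2-\theta$ and $\bar v_T=z$ are affine. Suppose it holds at $t+1$. For any constants satisfying (S4), the last two relations at $t$ follow from the table, (S3) and Step 3.

For the first relation, put
$$Q=h^{t+1}U_{t+1}(r_{t+1,2})+10h^TU_{t+1}(r_{t+1,0})/s_{t+1}.$$
Then $Q=O(h)$ and $Q\equiv\bar u_t$. So $I=\bar u_t-Q$ is affine and equals $z+O(h)$. By (S5),
$$H_t(1)=\pi_t-q_t\theta-2c+J+s_tQ,$$
where $J$ collects the four letters not intended for state 0. The function $J$ is affine, is $O(h)$, and does not involve $s_t,q_t,\pi_t$.

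We solve the identity
$$\pi_t-q_t\theta-2c+J=s_tI$$
by comparing coefficients. An affine function that is $O(h)$ on $\Omega$ has coefficients $O(h/\delta)=O(\delta^2)$. The coefficient of $c$ gives $s_t=1+O(\delta^2)$. The other two give $q_t=\delta+O(\delta^2)$ and $\pi_t=1-\delta+O(\delta^2)$. Thus (S4) holds and $H_t(1)=s_t\bar u_t$, which proves (S6).

Finally, let trajectory $t$ visit states $2,\dots,2,1,0$, reaching state 0 at time $t$. For $t\le2$, omit the initial states as needed. Afterwards it receives high letters. At the point found in Step 1, it is positive exactly when $e_t=1$. These $T$ trajectories are shattered. ∎

### S5. Proof of Theorem 3.1

For a class of events of VC dimension at most $d$, where $d\ge1$, the expected uniform deviation of empirical frequencies is $\lesssim\sqrt{d/n}$ (Vershynin, 2018, Theorem 8.3.23). Together with Proposition 2.1, this proves part 1. For part 2, we need the shattered events to carry a constant share of the cases.

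**The model.** Let $d=\lfloor T/2\rfloor$, $\alpha=1/(250T)$ and $c_0=1/(1000T)$. The first $d$ observations take the values *drop* and *stay*. Those at times $d<t<T$ are uninformative. The last has likelihood ratio $V$, with $P_0$-density $1/(2v^3)$ on $[1/2,\infty)$. On that interval, its transform is $F(v)=1/(4v)$.

Let $w_t$ be the odds at time $t<T$ if no drop has occurred. Let $\Pi_t$ be the $P_0$-probability of no drop after $t$. Set $w_t=\Pi_t=1$ for $t\ge d$. For $t=d,\dots,1$, let $x_t$ be the positive root of
$$x^2/4=c_0D_t(x),\qquad D_t(x)=\sum_{s=t}^{T-1}\frac{1+xw_s}{\Pi_s}.$$
Give a drop at time $t$ probability $\alpha$ under $P_1$, and probability $(\alpha/x_t)/(1-\alpha+\alpha/x_t)$ under $P_0$. Put $w_{t-1}=w_t/(1-\alpha+\alpha/x_t)$. The prior odds are $w_0$. A stay leaves $L_t/w_t$ unchanged, and a drop multiplies it by $x_t$.

Backward induction gives $x_t\in[0.04,0.07]$ and $w_t,\Pi_t\in[0.95,1]$. Indeed, the latter bounds imply $1/2000\le c_0D_t(x)\le(1+x)/950$, which bounds the root. In turn, each step reduces $w$ and $\Pi$ by a fraction of at most $25\alpha=1/(10T)$. Since $D_t$ strictly decreases in $t$, we also have $x_1>\dots>x_d$.

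**The rules.** Take $(\theta,c)$ near $(1,c_0)$, and allow a uniformly small change in $F$. After two drops, $x=L_t/w_t\le0.005$. Such a state has value zero at time $d$, because $xF(\theta/x)<c(T-d)$. By backward induction, it stops negatively at every time up to $d$.

After a single drop at time $t$, backward induction then gives
$$H_s(x_tw_s)=\Pi_s\{x_tF(\theta/x_t)-cD_s(x_t)\},\qquad t\le s<T,$$
and this is positive for $s>t$. With no drop, $H_s(w_s)\ge\Pi_s\{F(\theta)-cD_s(1)\}>0.2$, so the rule continues.

For the unperturbed $F$, every curve $H_t(x_tw_t)=0$ is $c=c_0/\theta$. Apply Lemma S1 with $\theta_0=1$ and $k_t=x_t/D_t(x_t)$, and put $c_e=c_0(2-\theta_e)+y_e$. In the perturbed model, the rule $\varphi_e$ at $(\theta_e,c_e)$ continues after a first drop at $t$ exactly when $e_t=1$.

**The deviation.** Let $I_0$ indicate that there is no drop and $V>1$. Let $I_t$ indicate that the only drop is at $t$ and $x_tV>1$. Then
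$$\varphi_e=I_0+\sum_{t:e_t=1}I_t,$$
unless one of $V,x_1V,\dots,x_dV$ lies within $\max_e|\theta_e-1|$ of 1. The $P_1$-probability $\epsilon'$ of this exception tends to zero with $\epsilon$, because the perturbed laws converge weakly to an atomless law. Summing standard deviations over the patterns shows that the exception changes the expected maximum by at most $2^d\sqrt{\epsilon'/n}$.

Put $m_t=E_1I_t$. The law of $V$ above 30 is unchanged, and $P_1(V>30)=1/60$. Hence $\alpha(1-\alpha)^d/60\le m_t\le\alpha$. With $\bar I_t$ the sample mean,
$$E\max_e(\mathrm{sens}_n-\mathrm{sens})(\varphi_e)\ge\frac12\sum_{t=1}^dE|\bar I_t-m_t|-2^d\sqrt{\epsilon'/n}.$$

A centered binomial $W$ with variance $s$ has $EW^4\le3s^2+s$. Hölder's inequality gives $E|W|\ge s/\sqrt{3s+1}$. Each summand is therefore $\gtrsim\min\{1/T,(nT)^{-1/2}\}$, and the sum is $\gtrsim\min(1,\sqrt{T/n})$. This last quantity is at least $n^{-1/2}$, so one choice of $\epsilon$ makes the error term negligible for all $n$. ∎

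### S6. Proof of Theorem 3.2

*Part 1.* We use the relaxed empirical constraints of Scott and Nowak (2005). Estimate sens and fpr by twice the sample means of $\varphi Y$ and $\varphi(1-Y)$. Note that $\mathrm{cost}=(T-1)^{-1}\sum_{t<T}P(\tau>t)$.

By Proposition 2.1, the VC bound in S5 and Markov's inequality, with probability at least $0.9$ all three criteria are estimated uniformly over $\Phi$ to within some deterministic $\Delta\lesssim\sqrt{T/n}$. Minimize empirical fpr subject to the empirical constraints relaxed by $\Delta$. Every truly feasible rule is then a candidate, so the regret is at most $2\Delta$.

*Part 2.* We use Assouad's method. In S3, the trajectories numbered $t\le\gamma(T-1)-1$ cost at most $\gamma$ under all the shattering rules, as does $x^+$. From the former, select $k\ge\gamma T/10$ disjoint pairs $(i,+),(i,-)$. Put $h=\frac12\min(1,\sqrt{k/n})$.

For $e\in\{\pm1\}^k$, define $P^e$ with equal class probabilities as follows. Cases have mass $2\beta-1$ on $x^+$, and the rest is spread evenly over the $2k$ trajectories. Controls have mass $(1\mp he_i)/(2k)$ on $(i,\pm)$.

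Some rule in $\Phi$ is positive on $x^+$ and every $(i,e_i)$, and negative on every $(i,-e_i)$. It has sensitivity $\beta$, cost at most $\gamma$ and fpr $(1-h)/2$. Thus $P^e$ is admissible.

For an arbitrary rule, let $r_{i,\pm}$ be its probability of labelling $(i,\pm)$ positive. Let $\bar r$ be the average of these $2k$ numbers, and put $Q=k^{-1}\sum_ie_i(r_{i,+}-r_{i,-})\in[-1,1]$. The rule has fpr $\bar r-hQ/2$, so
$$R_{P^e}\ge\bar r-\tfrac12+\tfrac h2(1-Q),\qquad R_{P^e}\ge2(1-\beta)\bigl(\tfrac12-\bar r\bigr).$$
Eliminating $\bar r$ gives $R_{P^e}\ge(1-\beta)h(1-Q)/2$.

Two sample laws that differ in one sign have Kullback–Leibler divergence
$$\frac{nh}{2k}\log\frac{1+h}{1-h}\le\frac{2nh^2}{k}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $e$, every procedure therefore has $EQ\le1/2$. Markov's inequality for $1+Q$ gives $\Pr(Q\le3/4)\ge1/7$. Hence, for some $e$, we have $R_{P^e}\ge(1-\beta)h/8$ with probability at least $1/7$. ∎

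### S7. Proof of Theorem 3.3

We use Theorem 1.1 of Feldman, Guruswami, Raghavendra and Wu (2012), in the gap form established by their reduction. For labelled Boolean vectors, it is NP-hard to distinguish whether some conjunction of literals has accuracy at least $1-\varepsilon$, or every halfspace has accuracy at most $1/2+\varepsilon$.

**The encoding.** Append to each vector its complement, obtaining $w\in\{0,1\}^d$. A conjunction now requires $w_i=1$ for all $i$ in some set $A$. Take the model of S4 with $T=3d+1$. Encode $w$ by a trajectory that starts in state 1. In block $i$, it moves $1\to0\to2\to1$ if $w_i=0$, and $1\to2\to2\to1$ if $w_i=1$.

Given $A$, choose parameters with $u_{3i-1}\le-1/5$ for $i\in A$ and $u_{3i-1}\ge1/5$ otherwise. The trajectory stops negatively exactly when $w_i=0$ for some $i\in A$. Otherwise it ends in state 1 and is positive. Thus $\Phi$ realizes every conjunction.

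Conversely, the odds at time $3i-1$ depend only on $w_i$, and the odds at all other times do not depend on $w$. For any multipliers, the label is therefore a decision list of single literals. Every such list is a halfspace, as geometrically decreasing weights show. The gap is preserved.

**The size of the model.** The comparisons used to realize conjunctions have margin at least $\omega_1/10=2^{-O(T^3)}$. Keep the rare likelihood ratios exact, round the free probabilities to within $\Delta$, and give the low letter the remaining mass. The odds along the encoded trajectories do not change.

By (2.1), $H_t(L)$ is the maximum, over plans that continue at $t$, of
$$LP_1(\varphi=1)-\theta P_0(\varphi=1)-c\{E_0(\tau-t)+LE_1(\tau-t)\}.$$
On $\Omega$, rounding therefore changes it by $O(T^2\Delta)$ along these trajectories. So some $\Delta=2^{-O(T^3)}$ preserves all the comparisons.

Steps 3 and 4 of S4 compute the probabilities by polynomially many arithmetic operations on the coefficients of affine functions. All intermediate numbers are at most $2^{\mathrm{poly}(T)}$ in absolute value, and all divisors are at least $2^{-\mathrm{poly}(T)}$ in absolute value. Polynomially many bits of working precision thus achieve accuracy $\Delta$, and the reduction runs in polynomial time. ∎
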